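# Kernel Methods for Simulating Experiments: From Observational Studies to Adaptive Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that, in a kernel model, an observational study can stand in for an experiment that is designed afterwards and run adaptively. We assume sequential selection on observables. We also assume that the conditional density of each response, relative to a known reference law, is bounded away from zero and infinity, is modeled by a reproducing kernel Hilbert space with a bounded kernel, and satisfies a source condition of order $c\in(1,2]$.

From $n$ episodes of length $T$, collected under an unknown assignment rule, we build a simulator that answers up to $nT$ queries one at a time. Suppose the queries carry at most a fraction $1-\varepsilon$ of the study's Fisher information, in the operator order. Then the entire transcript, covariates included, is within
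$$O\big(\sqrt T\,n^{-\frac12\frac{c-1}{c+1}}\log n\big)$$
in total variation of a real experiment. The bound involves no dimension, and treatments may be continuous or text.

Three lower bounds hold for $T=1$. The information budget cannot be exceeded by a constant factor. The guarantee fails at $c=1$. Fitting a model and sampling from it independently can fail beyond order $n^{2c/(2c+1)}$ queries.

## 1 Introduction

### 1.1 Motivation

Singh, Xu and Gretton [1] estimate treatment effects, mediated effects and effects of treatment sequences with one device: a regression in a reproducing kernel Hilbert space (RKHS), integrated against a suitable distribution. They leave open uniform confidence bands and randomized dynamic policies. They also propose generating counterfactual outcomes for use in hypothesis tests, although their guarantee for those outcomes is only weak convergence.

Each of these goals is something an analyst could pursue directly if she could run the experiment. We therefore ask whether the RKHS model allows the experiment itself to be manufactured. She should be able to enroll a subject, choose any dose, see the response, and decide what to try next. No test, even one that knows the truth, should distinguish her data from real data.

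The obstacle is that a trial of size comparable to $n$ detects errors of order $n^{-1/2}$, while a non-parametric response law is learned much more slowly. Reusing recorded responses does not solve the problem either, since the requested dose and covariates may never have occurred.

### 1.2 Contribution

**Conceptual.** Under Assumptions 2.1–2.3, Fisher information can be moved from one design to another with arbitrarily small proportional loss. One theorem then covers dose-ranging trials, cross-world mediation trials, dynamic policies and online learning algorithms (Section 3).

**Algorithmic.** The simulator converts the study into one Gaussian statistic and spends that statistic to generate new responses. It estimates no propensity score and needs no advance knowledge of the experimenter.

**Statistical.** We bound the total variation error of the whole transcript in finite samples (Theorem 2.1). The exponent is the one obtained in [1] for a single dose response curve. Theorem 4.1 gives the three limits described in the abstract.

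For a binary outcome, our model is Assumption 2.5 of [1], with success probabilities bounded away from zero and one. For richer responses we assume more than [1], because we model the conditional density jointly in input and response. We do not claim that the rate is optimal or that the construction is computationally practical.

### 1.3 Information transfer

Suppose we observed the unknown function $f_0$ in Gaussian noise with precision operator $\Lambda$. We could split off an independent measurement of $\langle h,f_0\rangle$ with unit noise, leaving precision $\Lambda-h\otimes h$. This can be repeated with adaptively chosen $h$ while the precision stays positive.

Actual responses are not Gaussian. We therefore reveal each response gradually, through many weak scalar probes. Relative to a pilot estimate, each probe is nearly a Gaussian measurement of $f_0$. The total Kullback–Leibler error is of fourth order in the pilot error.

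Probing many episodes in parallel averages out the randomness of the probe directions, which yields a Gaussian statistic. Running the probes from that statistic produces new responses.

### 1.4 Related work

**Kernel causal inference.** Hirshberg, Maleki and Zubizarreta [2] prove efficiency for a re-weighted mean, and Kim and Wang [3] give rates and lower bounds for continuous treatment effects. Recent methods generate samples from an estimated counterfactual law [4, 5]. Our target is the joint law of an entire interactive experiment.

**Replay.** Recorded data can be replayed to a learning algorithm by rejection sampling under a known assignment rule [6], or by queues when states are discrete [7]. Thams et al. [8] transfer tests to a shifted distribution by resampling $o(\sqrt n)$ records with known or well-estimated weights. These methods return existing records, whereas we answer inputs chosen by the experimenter.

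**Comparison of experiments.** The closest theory is asymptotic equivalence for regression, density estimation and generalized linear models [9–12]. Those results concern smoothness classes on Euclidean domains and non-adaptive designs, and they need no slack $\varepsilon$. Hirano and Porter [13] give local asymptotic representations of adaptive experiments. Our bound is global and non-asymptotic, and it holds for every bounded kernel.

**Borrowed techniques.** Lemma 2.1 is the classical comparison of linear normal experiments [14], which also underlies Gaussian data fission [15]. Our probes are a discrete form of Eldan's stochastic localization. Averaging martingale embeddings across summands comes from Eldan, Mikulincer and Zhai [16], and Grama and Neumann [17] used Skorokhod embedding to compare experiments. The pilot uses Lepski's method in the form of [18].

## 2 Simulated experiments

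### 2.1 Learning problem

All sample spaces are Polish and all maps are measurable. We write $\preceq$ for the operator order, and a scalar added to an operator means that multiple of the identity.

**Definition 2.1 (Study).** The study consists of $n$ i.i.d. episodes $(W,Z_1,Y_1,\dots,Z_T,Y_T)$. The baseline $W$ has an arbitrary unknown law. Each input $Z_t$ is generated from the episode's past by an arbitrary unknown rule, and $Y_t$ is the response.

An input typically contains a treatment, covariates and the period $t$.

**Definition 2.2 (Experiment and simulator).** Fix $\varepsilon\in(0,1/2)$.

1. An *experimenter* receives $\lfloor(1-\varepsilon)n\rfloor$ baselines. She then submits at most $nT$ inputs $z_1,z_2,\dots$ and receives a response after each. Her choices may be randomized and may depend on everything she has seen.
2. The *transcript* lists the baselines, inputs and responses.
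3. A *simulator* sees the study, supplies the baselines, and answers each input as it arrives.

### 2.2 Identification

**Assumption 2.1 (Stable mechanism).** There is a Markov kernel $\mathbb P(dy\mid z)$ such that, given its input $z$ and the past, each response has law $\mathbb P(\cdot\mid z)$. This holds both in the study and in the real experiment. The baselines of the real experiment are i.i.d. copies of $W$.

Sequential selection on observables enters here: it licenses using the study's conditional laws when treatments are set by intervention.

**Assumption 2.2 (RKHS model).** We know a Markov kernel $\rho(dy\mid z)$, a function $p_\circ$, and a feature map $\phi(z,y)$ into a separable Hilbert space $\mathcal H$, with $\|\phi\|\le1$ and $\int\phi(z,y)\rho(dy\mid z)=0$. For some $f_0\in\mathcal H$, the density of $\mathbb P$ relative to $\rho$ is
$$p(y\mid z)=p_\circ(y\mid z)+\langle f_0,\phi(z,y)\rangle,\qquad 0<\eta\le p\le 1/\eta .$$

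With integrals taken against $\rho(dy\mid z)$, define
$$J(z)=\int\phi\otimes\phi\,d\rho,\qquad \mathcal I(z)=\int\frac{\phi\otimes\phi}{p}\,d\rho,$$
$$\Sigma=\frac1T\sum_{t=1}^T\mathbb EJ(Z_t),\qquad \mathcal I_n=n\sum_{t=1}^T\mathbb E\,\mathcal I(Z_t).$$
Thus $\mathcal I(z)$ is the Fisher information of one response and $\mathcal I_n$ is that of the study. Note that $\eta J\preceq\mathcal I\preceq J/\eta$.

**Assumption 2.3 (Smoothness).** $f_0=\Sigma^{(c-1)/2}g$, where $c\in(1,2]$ and $\|g\|^2\le\zeta$.

For $Y\in\{0,1\}$ with regression $\gamma_0(z)=\langle\gamma_0,\phi(z)\rangle$, take $\rho$ uniform, $p_\circ=2\cdot1\{y=0\}$, $\phi(z,y)=(2y-1)\phi(z)$ and $f_0=2\gamma_0$. Then $\Sigma$ is the covariance operator of [1], and Assumption 2.3 is their source condition.

The assumption hides no smoothness of the assignment rule. If $\Sigma\preceq B\Sigma'$, then operator monotonicity of $x^{c-1}$ shows that it also holds for $\Sigma'$, with constant $B^{c-1}\zeta$.

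### 2.3 Algorithm

Constants $C,C_1,\dots,C_4,n_0$ depend only on $(\eta,\zeta,c,\varepsilon)$. The numbered constants are chosen sufficiently large, in order. Put
$$N=nT,\quad \ell=\log N,\quad \varepsilon_1=\varepsilon/100,\quad \delta=N^{-4},\quad K=\lceil C_2\ell/\delta^2\rceil .$$
We may assume $n\ge n_0$ and $T\le n$, since otherwise Theorem 2.1 is trivial. Split the episodes into three folds, of sizes $n_1=n_2=\lceil\varepsilon_1n\rceil$ and $n_3=n-n_1-n_2$.

**Algorithm 2.1 (Pilot).** Select one period uniformly at random from each episode in fold 1, obtaining i.i.d. pairs $(Z_i,Y_i)$. Compute the ridge estimates
$$A=\sum_iJ(Z_i),\qquad \hat f_\lambda=(A+\lambda)^{-1}\sum_i\Big\{\phi(Z_i,Y_i)-\int p_\circ(y\mid Z_i)\,\phi(Z_i,y)\,\rho(dy\mid Z_i)\Big\}.$$
Let $\lambda_*=n^{c/(c+1)}$ and $\hat f=\hat f_{\lambda_*}$. Use the grid of values $\lambda=2^{-j}\lambda_*\ge\ell$, $j\ge0$, with widths $w_\lambda=C_1\sqrt{\ell/\lambda}$. At each point $(z,y)$:

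1. Find the largest grid value $\hat\lambda$ for which the intervals $\langle\hat f_\lambda,\phi\rangle\pm2w_\lambda$, $\lambda\le\hat\lambda$, have a common point.
2. Clip $p_\circ+\langle\hat f_{\hat\lambda},\phi\rangle$ to the interval $p_\circ+\langle\hat f,\phi\rangle\pm\varepsilon_1\eta$, and then to $[\eta,1/\eta]$. Call the result $\tilde p$.

The pilot density is $\hat p=\tilde p/\int\tilde p\,d\rho\in[\eta^2,\eta^{-2}]$.

**Algorithm 2.2 (Code).** Fix $z$, and define
$$\psi(y)=\Big(\frac{\phi(z,y)}{\hat p(y\mid z)},\ \frac{p_\circ(y\mid z)}{\hat p(y\mid z)}-1\Big)\in\mathcal H\oplus\mathbb R .$$
Let $\chi$ clip real numbers to $[-N,N]$. A *code* is a sequence $\xi_0,\dots,\xi_{K-1}$ of real numbers. It determines probability measures $\pi_k$, starting from $\pi_0=\hat p\rho$, as follows.

1. Let $m_k$ and $S_k$ be the mean and covariance operator of $\psi$ under $\pi_k$.
2. If $\|S_k\|\le N^{-2}$, set $e_k=0$ and $s_k=0$. Otherwise let $e_k$ be a measurably chosen top unit eigenvector of $S_k$, and set $s_k(y)=\langle e_k,\psi(y)-m_k\rangle/\|S_k\|$.
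3. Set $\pi_{k+1}=\{1+\delta s_k\chi(\xi_k)\}\pi_k$.

Write $e_k=(h_k,o_k)\in\mathcal H\oplus\mathbb R$.

To *encode* a response $Y$, successively draw $\xi_k$ with density $1+\delta s_k(Y)\chi(\xi)$ relative to $\mathcal N(0,1)$. To *decode* a code, draw a response from $\pi_K$.

These operations are well defined because $\|\psi\|\le C$, $\pi_k(s_k)=0$ and $|\delta s_k\chi|\le C/N\le1/2$.

For a bounded operator $A_1$ on $\mathcal H$, call $A_1f_0+\omega$ an *observation of precision* $A_1^*A_1$. Here $\omega$ is white noise, meaning that its coordinates are i.i.d. standard normal.

**Lemma 2.1 (Conversion).** If $A_2^*A_2\preceq A_1^*A_1$, then $X=A_1f_0+\omega$ can be converted, without knowing $f_0$, into a variable distributed as $A_2f_0+\omega$.

*Proof.* The map $A_1h\mapsto A_2h$ extends to a contraction $\Gamma$. Return $\Gamma X+(1-\Gamma\Gamma^*)^{1/2}\omega'$, where $\omega'$ is fresh white noise. ∎

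A *surrogate of precision* $\beta$ is $\sqrt\beta\hat f+\omega$, with fresh noise. The simulator treats it as an observation of precision $\beta$.

**Algorithm 2.3 (Simulator).**

1. *Encode.* Encode all responses in folds 2 and 3. Order the ticks $j=(t,k)$ lexicographically, and let $h_{ij},o_{ij},\xi_{ij}$ be the variables of episode $i$ at tick $j$. Set
$$G_j=\sum_{i\in\text{fold 3}}h_{ij}\otimes h_{ij},\qquad F_j=(1-2\varepsilon_1)\frac{n_3}{n_2}\sum_{i\in\text{fold 2}}h_{ij}\otimes h_{ij}.$$
2. *Deposit.* For each $j$, treat $(\xi_{ij}-\delta o_{ij})_{i\in\text{fold 3}}$ as measurements of $\delta\langle h_{ij},f_0\rangle$ in standard normal noise. Append a surrogate of precision $C_3\delta^2\ell$, and convert the result to precision $\delta^2F_j$.
3. *Collect.* Stack these outputs with a surrogate of precision $C_4T\ell^2$. Call the result the *bank*. Its nominal precision is
$$\Lambda=\delta^2\sum_jF_j+C_4T\ell^2 .$$
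4. *Answer.* Supply baselines from fold 3. For each submitted input, build a code as follows. At step $k$, convert the bank into a measurement of $\delta\langle h_k,f_0\rangle$ and a new bank whose precision is smaller by $\delta^2h_k\otimes h_k$. Add $\delta o_k$ to the measurement to obtain $\xi_k$. Decode, and return the response.

If a required conversion is impossible, the simulator gives arbitrary answers from then on.

### 2.4 Consistency

**Theorem 2.1 (Simulation).** Suppose Assumptions 2.1–2.3 hold and $n\ge2$. Let $\mathcal B$ be the event
$$\sum_j\mathcal I(z_j)\preceq(1-\varepsilon)\,\mathcal I_n+T\log^2n .$$
For every experimenter, the real transcript and the transcript produced by Algorithm 2.3 satisfy
$$\mathrm{TV}(\text{real},\text{simulated})\le C\sqrt T\,n^{-\frac12\frac{c-1}{c+1}}\log n+\mathbb P_{\rm real}(\mathcal B^c).$$
The constant $C$ depends only on $(\eta,\zeta,c,\varepsilon)$.

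The simulated law averages over the study, so this is a repeated sampling guarantee. The budget $\mathcal B$ compares operators and does not require the experiment's inputs to have a density relative to the study's. The proof is in Appendix A.

## 3 Policy evaluation

Ordinary overlap implies the budget. Let $\mu=\sum_t\mathrm{Law}(Z_t)$. Suppose the experimenter enrolls $m$ subjects in sequence, looks at each baseline only upon enrollment, and submits at most $T$ inputs per subject. In the real experiment, let $\mu_j$ be the expected counting measure of subject $j$'s inputs, given the data of earlier subjects.

**Corollary 3.1 (Overlap).** Suppose Assumptions 2.1–2.3 hold, $\mu_j\le B\mu$ almost surely for all $j$ and some $B\ge1$, and $m\le(1-2\varepsilon)n/B$. Then
$$\mathrm{TV}(\text{real},\text{simulated})\le C\sqrt T\,n^{-\frac12\frac{c-1}{c+1}}\log n .$$

The settings of [1] become choices of input. In each case, every simulated response must satisfy our model and the inputs must satisfy the overlap condition.

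**Treatment effects.** Take $W=X$ and $Z=(D,X)$. Any assignment density that is at most $B$ times the propensity density is allowed, and it may change with earlier results. We obtain a trial with about $n/B$ complete records $(X,D,Y)$. When doses are randomized independently of $X$, the dose response curve is the ordinary regression of $Y$ on $D$ in that trial.

**Mediation analysis.** Query the mediator $M$ at $(d,X)$, then the outcome at $(d',M,X)$, with $(d,d')$ randomized. Under Assumption B.1 of [1], the outcome has the law of $Y^{(d',M^{(d)})}$.

**Off-policy planning.** Let each response be the next covariate or the final outcome. Policies may be randomized, dynamic and updated between subjects. In a Markov model, the input is the period, state and action. Then $B$ bounds marginal density ratios, and no product of propensities over time is required.

**Front-door effects.** Take $W=D$. Query the intermediate variable at a randomized dose, then query the outcome at that intermediate value and the subject's own $D$.

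In all cases, any procedure designed for the trial can be applied unchanged. Its level, power or coverage changes by at most the bound in Corollary 3.1. In particular, every uniform confidence band that is valid in the trial gives an asymptotically valid band for the observational study, for fixed $T$.

## 4 Limits

Take $T=1$ with no baselines, and consider trials with $m$ i.i.d. inputs. A simulator is *fitted* if it computes a possibly randomized Markov kernel from the study and then draws its answers independently from that kernel. The *error* of a simulator is its largest total variation error over the $f_0$ allowed by Assumptions 2.2 and 2.3.

**Theorem 4.1 (Limits).**

1. *The budget is necessary.* Fix a model with $\Sigma$ injective, and an $f_0$ satisfying the assumptions with $(2\eta,\zeta/2)$ in place of $(\eta,\zeta)$. Let $m=\lfloor\beta n\rfloor$, $\beta\in(0,1]$, and let trial inputs have law $Q$. If $\beta\,\mathbb E_Q\mathcal I(Z)\not\preceq\mathbb E\,\mathcal I(Z_1)$, then the error of every sequence of simulators has positive limit inferior.
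2. *Fitted simulators are polynomially worse.* Suppose $m\le n$ and $m/n^{2c/(2c+1)}\to\infty$. There is a sequence of binary outcome models with $\eta=1/2$ and $\zeta=1$, in which study and trial have the same input law, such that the error of every fitted simulator tends to one.
3. *The condition $c>1$ is needed.* Let $c=1$ and $m=\lfloor\beta n\rfloor$, $\beta\in(0,1]$. There is a sequence of such models in which the error of every simulator stays bounded away from zero.

In parts 2 and 3 the kernel varies with $n$, which the uniform bound of Theorem 2.1 permits. The proof is in Appendix B.

## 5 Conclusion

In a bounded RKHS density model with a source condition, an observational study can reproduce any adaptive experiment of no greater length that stays within its Fisher information, up to an arbitrarily small proportional margin. Inference for dose response curves, mediated effects and dynamic policies then reduces to inference in trials. The optimal total variation rate, densities that approach zero, and a practical implementation remain open.

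## References

[1] R. Singh, L. Xu, A. Gretton. Kernel methods for policy evaluation: Treatment effects, mediation analysis, and off-policy planning. *NeurIPS Workshop on ML for Economic Policy*, 2020.

[2] D. Hirshberg, A. Maleki, J. Zubizarreta. Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

[3] S.-J. Kim, K. Wang. Estimating continuous treatment effects with two-stage kernel ridge regression. arXiv:2604.13410.

[4] H. Dance, J. Xi, P. Orbanz, B. Bloem-Reddy. Debiased counterfactual generation via flow matching from observations. arXiv:2605.07665.

[5] B. Bozkurt, H. Dance, Z. Chen, A. Galashov, A. Gretton, H. Zenati. Sampling interventional distributions with orthogonal MMD flow. arXiv:2611.03962.

[6] L. Li, W. Chu, J. Langford, X. Wang. Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. *WSDM*, 2011.

[7] T. Mandel, Y.-E. Liu, E. Brunskill, Z. Popović. Offline evaluation of online reinforcement learning algorithms. *AAAI*, 2016.

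[8] N. Thams, S. Saengkyongam, N. Pfister, J. Peters. Statistical testing under distributional shifts. *JRSS B*, 2023.

[9] L. Brown, M. Low. Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.*, 1996.

[10] M. Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.*, 1996.

[11] I. Grama, M. Nussbaum. Asymptotic equivalence for nonparametric generalized linear models. *Probab. Theory Related Fields*, 1998.

[12] M. Reiß. Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.*, 2008.

[13] K. Hirano, J. Porter. Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. arXiv:2302.03117.

[14] O. Hansen, E. Torgersen. Comparison of linear normal experiments. *Ann. Statist.*, 1974.

[15] J. Leiner, B. Duan, L. Wasserman, A. Ramdas. Data fission: Splitting a single data point. *JASA*, 2025.

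[16] R. Eldan, D. Mikulincer, A. Zhai. The CLT in high dimensions: Quantitative bounds via martingale embedding. *Ann. Probab.*, 2020.

[17] I. Grama, M. Neumann. Asymptotic equivalence of nonparametric autoregression and nonparametric regression. *Ann. Statist.*, 2006.

[18] A. Goldenshluger, A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.*, 1997.

[19] J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.

[20] S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 2017.

## A Consistency proof

Write $r_n=n^{-(c-1)/(c+1)}$. We use Pinsker's inequality, the chain rule for the Kullback–Leibler divergence $\mathrm{KL}$, and the fact that $\mathrm{KL}$ is at most the chi-square divergence.

### A.1 Probability

The following bound combines Tropp's supermartingale [19] with Minsker's device for removing the dimension [20].

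**Lemma A.1.** Let $X_1,\dots,X_M$ be adapted positive operators with $\operatorname{tr}X_j\le b$, and let $\bar X_j$ be the conditional mean of $X_j$ given the past. With probability at least $1-\alpha$,
$$(1-\varepsilon_1)\sum_j\bar X_j-x\preceq\sum_jX_j\preceq(1+\varepsilon_1)\sum_j\bar X_j+x,\qquad x=Cb\log(2M/\alpha).$$

*Proof.* Rescale so that $b=1$, and first suppose the dimension is finite. For $\theta=\pm\varepsilon_1$, put
$$L=\theta\sum_j X_j-(e^\theta-1)\sum_j\bar X_j .$$
Convexity gives $\log\mathbb E[e^{\theta X_j}\mid\text{past}]\preceq(e^\theta-1)\bar X_j$. Under this condition, the trace exponentials of the partial sums of $L$ form a supermartingale [19]. Hence $\mathbb E\operatorname{tr}(e^L-1)\le0$, and
$$\mathbb E\operatorname{tr}(e^L-1-L)\le-\mathbb E\operatorname{tr}L\le M .$$
The function $e^s-1-s$ is nonnegative, and it is increasing for $s>0$. Therefore $\mathbb P(L\not\preceq s)\le M/(e^s-1-s)$. The two signs of $\theta$ give the two inequalities.

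In infinite dimension, compress to the first $d$ basis vectors. The resulting events decrease to the desired event as $d\to\infty$. ∎

### A.2 Regression

Put $u=p/\hat p-1$ and $\kappa(z)=\int u^4\hat p\,d\rho$.

**Proposition A.2.** There is an event $\mathcal E$, determined by fold 1 and its selected periods, with $\mathbb P(\mathcal E^c)\le Cr_n$ and the following properties.

1. $\mathbb E[1_{\mathcal E}\|\hat f-f_0\|^2]\le Cr_n$, and $|u|\le5\varepsilon_1$ everywhere on $\mathcal E$.
2. Let $(z_j)$ be a random list of at most $N$ inputs, independent of the pilot, with $\mathbb E\sum_jJ(z_j)\preceq\eta^{-2}T(n\Sigma+\ell^2)$. Then
$$\mathbb E\Big[1_{\mathcal E}\sum_j\kappa(z_j)\Big]\le CT\ell^2r_n .$$

*Proof.* Decompose
$$\hat f_\lambda-f_0=-b_\lambda+(A+\lambda)^{-1}\sum_i\epsilon_i,\qquad b_\lambda=\lambda(A+\lambda)^{-1}f_0,$$
where $\epsilon_i=\phi(Z_i,Y_i)-\mathbb E[\phi(Z_i,Y_i)\mid Z_i]$.

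*Bias.* By Lemma A.1, there is an event $\mathcal E_1$ of probability at least $1-1/N$, determined by the pilot inputs, on which $n\Sigma+\lambda\preceq C(A+\lambda)$ for all $\lambda\ge\ell$. On this event,
$$\langle b_\lambda,(n\Sigma+\lambda)b_\lambda\rangle\le C\lambda^2\langle f_0,(A+\lambda)^{-1}f_0\rangle\le C\lambda^2\langle f_0,(n\Sigma+\lambda)^{-1}f_0\rangle\le C\lambda^cn^{1-c}.\tag{1}$$
The last step uses Assumption 2.3 and $x^{c-1}/(x+\lambda)\le\lambda^{c-2}$.

*Part 1.* By (1),
$$\mathbb E[1_{\mathcal E_1}\|\hat f-f_0\|^2]\le C(\lambda_*/n)^{c-1}+Cn/\lambda_*^2\le Cr_n .$$
Let $\mathcal E=\mathcal E_1\cap\{\|\hat f-f_0\|\le\varepsilon_1\eta\}$. Markov's inequality bounds $\mathbb P(\mathcal E^c)$.

On $\mathcal E$, both clipping intervals contain $p$. Clipping therefore does not increase the error, and $|\tilde p/p-1|\le2\varepsilon_1$. Normalizing gives $|u|\le5\varepsilon_1$. Jensen's inequality, applied to the normalizing constant, gives $\kappa(z)\le C\int(\tilde p-p)^4d\rho$.

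*Part 2.* Fix $(z,y)$, write $\phi=\phi(z,y)$, and condition on the pilot inputs. The terms $\langle\phi,(A+\lambda)^{-1}\epsilon_i\rangle$ are independent, centered and bounded by $2/\lambda$. Their total variance is at most
$$\eta^{-1}\langle\phi,(A+\lambda)^{-1}A(A+\lambda)^{-1}\phi\rangle\le1/(\eta\lambda).$$
By Bernstein's inequality, with probability at least $1-N^{-2}$ their sum is at most $w_\lambda$ in absolute value for every grid value $\lambda$.

Work on this event and on $\mathcal E$. Suppose $|\langle b_{\lambda'},\phi\rangle|\le w_{\lambda'}$ for all grid values $\lambda'\le\lambda$. Then the corresponding intervals all contain $\langle f_0,\phi\rangle$. Hence $\hat\lambda\ge\lambda$, and $|\tilde p-p|\le2w_{\hat\lambda}+4w_\lambda\le6w_\lambda$.

If the bias condition holds on the whole grid, the error is at most $6w_{\lambda_*}$. Otherwise let $\lambda$ be the smallest grid value at which it fails. Then the error is at most $Cw_\lambda$: use the preceding bound at $\lambda/2$, or use $|\tilde p-p|\le1/\eta$ if $\lambda$ is the bottom of the grid. In all cases,
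$$(\tilde p-p)^4\le Cw_{\lambda_*}^4+C\sum_\lambda w_\lambda^2\langle b_\lambda,\phi\rangle^2 .$$

Integrate over $y$ and sum over the independent list. Since $n\Sigma+\ell^2\preceq\ell(n\Sigma+\lambda)$, inequality (1) gives
$$\mathbb E\Big[1_{\mathcal E}\sum_j\kappa(z_j)\Big]\le\frac CN+\frac{CN\ell^2}{\lambda_*^2}+CT\ell^2\sum_\lambda(\lambda/n)^{c-1}\le CT\ell^2r_n .\qquad∎$$

### A.3 Code

Fix a pilot in $\mathcal E$ and an input $z$. Put $a_k=\langle h_k,f_0\rangle+o_k$. Define two joint laws for a code and a response:

- Under $P_z$, draw $Y\sim\mathbb P(\cdot\mid z)$ and encode it.
- Under $Q_z$, successively draw $\xi_k\sim\mathcal N(\delta a_k,1)$ and decode.

**Proposition A.3.**

1. $\mathrm{KL}(P_z\|Q_z)\le C\{\kappa(z)+N^{-2}\}$.
2. The operator $V=\delta^2\sum_{k<K}h_k\otimes h_k$ has trace at most $C\ell$, and
$$(1-10\varepsilon_1)\mathcal I(z)-CN^{-2}\preceq\mathbb E_{P_z}V\preceq(1+11\varepsilon_1)\mathcal I(z).$$

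*Proof.* Let $\hat P$, with expectation $\hat{\mathbb E}$, be the law obtained by encoding $Y\sim\pi_0$. By induction and Bayes' rule, under $\hat P$ the $\xi_k$ are i.i.d. standard normal and $\pi_k$ is the posterior of $Y$. Let $\nu=\hat{\mathbb E}\chi(\xi_0)^2$. Then $\nu\in[1/2,1]$, and $\nu\to1$ as $N\to\infty$.

We have $\pi_k(s_k\psi)=e_k$ and $u=\langle(f_0,1),\psi\rangle$. Writing $U_k=\pi_k(u)$, it follows that
$$m_{k+1}-m_k=\delta\chi(\xi_k)e_k,\qquad U_{k+1}-U_k=\delta\chi(\xi_k)a_k.\tag{2}$$
Both sequences are bounded $\hat P$-martingales starting at zero, and $|a_k|\le C$.

*Duration.* Call step $k$ active if $e_k\ne0$. After the first inactive step, all steps are inactive. By (2) and the boundedness of $m_k$, the conditional expected number of remaining active steps is always at most $C/\delta^2$.

By Markov's inequality, activity ends with conditional probability at least $1/2$ in each block of $\lceil2C/\delta^2\rceil$ steps. For $C_2$ large, it ends before step $K$ with probability at least $1-N^{-2}$. Hence
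$$\hat{\mathbb E}\|S_K\|\le CN^{-2}.\tag{3}$$

*Part 2.* The trace is at most $\delta^2K\le C\ell$. By (2) and the law of total covariance,
$$\nu\delta^2\,\hat{\mathbb E}\sum_ke_k\otimes e_k=S_0-\hat{\mathbb E}S_K .$$
The $\mathcal H$ block of $S_0$ is $\int(\phi\otimes\phi)/\hat p\,d\rho$, which lies between $(1\pm5\varepsilon_1)\mathcal I(z)$. Also $dP_z/d\hat P=1+u(Y)$ lies between $1\pm5\varepsilon_1$. These facts and (3) give the claim.

*Part 1.* Under $P_z$, the posterior of $Y$ at step $k$ is $(1+u)\pi_k/(1+U_k)$. Put $\alpha_k=\delta a_k$. Relative to $\mathcal N(0,1)$, the conditional density of $\xi_k$ is therefore
$$1+\frac{\alpha_k\chi(\xi)}{1+U_k}\quad\text{under }P_z,\qquad e^{\alpha_k\xi-\alpha_k^2/2}\quad\text{under }Q_z .$$
The difference of these densities equals
$$-\frac{\alpha_kU_k}{1+U_k}\chi(\xi)+\alpha_k\{\chi(\xi)-\xi\}-\{e^{\alpha_k\xi-\alpha_k^2/2}-1-\alpha_k\xi\}.$$
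Square each term, divide by the $Q_z$ density and integrate. Since $|U_k|\le1/2$ and $|\alpha_k|\le C\delta$, the conditional chi-square divergence is at most
$$C\alpha_k^2(U_k^2+N^{-2}+\alpha_k^2)\le C\alpha_k^2(U_k^2+N^{-2}).$$

The increments in (2) are conditionally symmetric under $\hat P$. Expanding second and fourth powers, and using Jensen's inequality, gives
$$\nu\,\hat{\mathbb E}\sum_k\alpha_k^2=\hat{\mathbb E}U_K^2\le1,\qquad 6\nu\,\hat{\mathbb E}\sum_k\alpha_k^2U_k^2\le\hat{\mathbb E}U_K^4\le\kappa(z).$$
As $dP_z/d\hat P\le2$, the code contributes at most $C\{\kappa(z)+N^{-2}\}$ to the divergence.

Given the code, the chi-square divergence for the response is $\operatorname{Var}_{\pi_K}(u)/(1+U_K)^2\le C\|S_K\|$. Now apply (3). ∎

### A.4 Transcript

*Proof of Theorem 2.1.* For the analysis only, stop the experimenter just before the first input that would violate the budget, and record that she was stopped. This changes nothing on $\mathcal B$, under either law. The original total variation distance is therefore at most the stopped distance plus $\mathbb P_{\rm real}(\mathcal B^c)$. So we may assume that $\mathcal B$ always holds.

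Let $\mathcal R$ denote folds 1 and 2, including the pilot and the codes of fold 2. Put $\Delta=\sqrt{T\ell^2r_n}$.

**Step 1: the deposits are feasible.** Given the pilot, the encoded episodes are i.i.d. Let $\bar G_j$ be the conditional mean of $h_{ij}\otimes h_{ij}$.

Apply Lemma A.1 to folds 2 and 3 at each of the $KT$ ticks. The number of ticks is polynomial in $N$. So, for $C_3$ large, with probability at least $1-1/N$ we have, for all $j$,
$$(1-3\varepsilon_1)n_3\bar G_j-C\ell\preceq F_j\preceq G_j+C_3\ell.\tag{4}$$
The right inequality makes every deposit feasible. On $\mathcal E$, the left inequality, Proposition A.3(2) and $n_3\ge(1-3\varepsilon_1)n$ give
$$\Lambda\succeq(1-16\varepsilon_1)\mathcal I_n+(C_4-C)T\ell^2,\tag{5}$$
where $C$ does not depend on $C_4$.

**Step 2: the bank is nearly exact.** Consider a modified process with two changes.

- Each code and response in fold 3 is drawn from $Q_z$ instead of $P_z$. The law of the baselines and the assignment rule are unchanged.
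- Every surrogate uses $f_0$ instead of $\hat f$.

A surrogate of precision $\beta$ contributes $\beta\|\hat f-f_0\|^2/2$ to the divergence of the actual process from the modified one. The total surrogate precision is at most $CT\ell^2$.

The actual inputs in fold 3 satisfy the hypothesis of Proposition A.2(2). By the chain rule and Propositions A.2 and A.3, the divergence given $\mathcal R$ has expectation at most $C\Delta^2$ on $\mathcal E$. By Pinsker's inequality and $\mathbb P(\mathcal E^c)\le Cr_n$, the two processes are within $C\Delta$ in total variation.

Generate the modified episodes in parallel, tick by tick. At the end of each period, draw the responses and the next inputs. Condition on $\mathcal R$, the baselines, and everything before tick $j$. The vectors $h_{ij}$ are then fixed, and the variables $\xi_{ij}-\delta o_{ij}$ are independent with laws $\mathcal N(\delta\langle h_{ij},f_0\rangle,1)$.

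Feasibility of deposit $j$ is also fixed by this conditioning. If it is feasible, Lemma 2.1 returns an exact observation of precision $\delta^2F_j$. If it is not, let an oracle supply one. By (4) and the total variation bound just proved, the oracle is needed with probability at most $C\Delta$.

The conditional law of each deposit now depends only on $\mathcal R$. Given $\mathcal R$, the deposits are therefore independent of one another and of the baselines. At a total variation cost of $C\Delta$, we may thus assume that, given $\mathcal R$, the baselines are i.i.d. and the bank is an independent exact observation of precision $\Lambda$.

**Step 3: an exact bank gives nearly real answers.** Again let an oracle supply the measurements if the bank is exhausted. By Lemma 2.1 and induction, each measurement has the correct conditional law, and the remaining bank is exact given everything revealed so far. Each submitted input $z$ therefore receives a code and response with law $Q_z$. Call the resulting joint law of $\mathcal R$, the transcript and its codes $\bar Q$.

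Let $\bar P$ be the corresponding law when the real experiment is run independently of $\mathcal R$ and its responses are encoded using the pilot. Under $\bar P$ the inputs are independent of the pilot, and the budget implies
$$\sum_jJ(z_j)\preceq\eta^{-2}T(n\Sigma+\ell^2).$$
The chain rule, Propositions A.2 and A.3, and Pinsker's inequality give $\mathrm{TV}(\bar P,\bar Q)\le C\Delta$.

Let $V_j$ be the operator $V$ for query $j$. The oracle is needed only if $\sum_jV_j\not\preceq\Lambda$. Under $\bar P$, apply Lemma A.1 with $b=C\ell$, counting $z_j$ as part of the past at step $j$. On $\mathcal E$, outside an event of probability $1/N$,
$$\sum_jV_j\preceq(1+13\varepsilon_1)\{(1-\varepsilon)\mathcal I_n+T\ell^2\}+C\ell^2 .$$
Since $\varepsilon=100\varepsilon_1$, the right side is at most the lower bound in (5) when $C_4$ is large. Exhaustion therefore has probability at most $C\Delta$ under $\bar P$, and hence also under $\bar Q$.

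Adding the errors and using $\ell\le2\log n$ completes the proof. ∎

*Proof of Corollary 3.1.* Let $X_j$ be the sum of $\mathcal I(z)$ over the inputs of subject $j$. Then $\operatorname{tr}X_j\le T/\eta$ and $\sum_j\bar X_j\preceq(1-2\varepsilon)\mathcal I_n$. By Lemma A.1, with probability at least $1-1/N$,
$$\sum_jX_j\preceq(1-\varepsilon)\mathcal I_n+CT\ell .$$
For $n\ge n_0$ this implies $\mathcal B$, and Theorem 2.1 applies. ∎

## B Proof of the limits

**Part 1.** Choose $h$ such that
$$s_Q^2:=\beta\langle h,\mathbb E_Q\mathcal I(Z)\,h\rangle>s^2:=\langle h,\mathbb E\,\mathcal I(Z_1)\,h\rangle .$$
The range of $\Sigma^{(c-1)/2}$ is dense, so we may take $h$ in that range. Then $f_0+h/\sqrt n$ satisfies the assumptions for large $n$.

The scores are bounded. A Taylor expansion and the central limit theorem show that the study's log likelihood ratio for these two parameters converges to $\mathcal N(-s^2/2,s^2)$ under $f_0$. The total variation distance between the two studies thus tends to $2\Phi(s/2)-1$, where $\Phi$ is the standard normal distribution function. For the two trials it tends to $2\Phi(s_Q/2)-1$.

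Simulation cannot increase total variation. The limit inferior of the error is therefore at least $\Phi(s_Q/2)-\Phi(s/2)>0$.

**Model for parts 2 and 3.** Inputs are uniform on $\{1,\dots,r\}$, responses are $\pm1$, and $\rho$ is uniform. Let $\phi(z,y)$ be $y$ times the $z$th coordinate vector of $\mathbb R^r$, and let $p(y\mid z)=1+yf_z$. Then $\Sigma=1/r$, and Assumption 2.3 reads $r^{c-1}\sum_zf_z^2\le1$.

**Part 2.** Let $a=L_n/\sqrt m$ and $r=\lfloor a^{-2/c}\rfloor$. Choose $L_n\to\infty$ so slowly that $a\to0$, $L_n^2=o(\sqrt r)$ and $m\sqrt r/n\to\infty$. This is possible by the hypothesis on $m$. We can then choose $\tau$ with
$$\max(a^2,\sqrt r/m)=o(\tau^2),\qquad \tau^2=o(r/n).$$
Take $f=a\sigma$ with $\sigma$ uniform on $\{\pm1\}^r$. Every such $f$ satisfies the assumptions for large $n$.

Write $\langle v,w\rangle_r=r^{-1}\sum_zv_zw_z$, and define the trial statistics
$$R_1=\frac1m\sum_j\sigma_{z_j}y_j,\qquad R_2=\frac r{m(m-1)}\sum_{j\ne k}1\{z_j=z_k\}\,y_jy_k .$$
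Suppose responses are drawn independently with mean vector $w$. Then $R_1$ has mean $\langle\sigma,w\rangle_r$ and variance at most $1/m$. The U-statistic $R_2$ has mean $\|w\|_r^2$ and variance at most $C(\|w\|_r^2/m+r/m^2)$.

By Chebyshev's inequality, the event $\mathcal A=\{R_1\ge a/2,\ R_2\le\tau^2/2\}$ has probability tending to one in the real trial, uniformly in $\sigma$.

Now let $w$ be the mean vector of a fitted simulator. When $\|w\|_r>\tau$, Chebyshev's inequality shows that $R_2>\tau^2/2$ with conditional probability tending to one, uniformly in $w$.

For the remaining case, note that the $\sigma_z$ are independent given the study. Their posterior means $\bar\sigma_z$ satisfy $\mathbb E\bar\sigma_z^2\le Ca^2n/r$. Indeed, Pinsker's inequality bounds this expectation by twice the mutual information between $\sigma_z$ and the study, and each record at $z$ contributes at most $Ca^2$ to that information. Hence
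$$\mathbb E\big[\langle\sigma,w\rangle_r^2\,1\{\|w\|_r\le\tau\}\big]\le\tau^2\Big(\frac{Ca^2n}r+\frac1r\Big)=o(a^2).$$
Since also $1/m=o(a^2)$, the probability that $\|w\|_r\le\tau$ and $R_1\ge a/2$ tends to zero.

The simulated probability of $\mathcal A$, averaged over $\sigma$, therefore tends to zero. For some $\sigma$, the total variation error tends to one.

**Part 3.** Take $r=8n$, $f_1=\pm1/2$, and all other coordinates zero. The two studies can be coupled to agree unless input $1$ occurs, so they are within $1/8$ in total variation.

Let $q$ be the probability that the trial submits input $1$. Then $q\to1-e^{-\beta/8}$. Consider the event that input $1$ is submitted and its first response is $+1$. Its real probabilities under the two parameters differ by $q/2$. The trial inputs are independent of the study, so its simulated probabilities differ by at most $q/8$. The error is therefore at least $3q/16$. ∎
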